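# The Complexity of Quadratic Decomposable Submodular Function Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic decomposable submodular function minimization (QDSFM) is the optimization problem behind semi-supervised learning and PageRank on submodular hypergraphs. We classify the complexity of solving it to high accuracy for every finite set of non-modular components. There are four cases. Edges with positive weights in both directions allow nearly linear time. Directed and undirected hyperedges make the problem equivalent to minimum-cost flow. Every other submodular cut function makes it equivalent to general linear programming. Any remaining component makes it NP-hard. The equivalences hold under nearly-linear-time reductions, even for PageRank with one seed and for semi-supervised learning with two labels. Thus the recent almost-linear-time solver for hypergraph Laplacians extends to directed hypergraphs, deterministically, but to no other cut function of three or more elements unless all linear programs can be solved in almost-linear time.

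## 1 Introduction

A set function $F$ on $[k]=\{1,\dots,k\}$ is submodular if the gain from adding an element to a set never increases as the set grows. Its Lovász extension $f$ is convex and piecewise linear. In learning on hypergraphs, $F$ specifies the cost of each way of splitting a hyperedge, and $f$ measures how much a score vector varies across that hyperedge [13, 18, 24]. This leads to programs of the form
$$
\min_x\ \|x-a\|_W^2+\sum_{r\in[R]}[f_r(x)]^p,\qquad p\in\{1,2\}.
$$

For $p=1$, the choice of components has little effect on the running time. Axiotis et al. [4] reduced the problem to polylogarithmically many maximum flow computations, for arbitrary submodular components of bounded size and polynomially bounded data.

Li, He and Milenkovic [17] introduced the case $p=2$ under the name QDSFM. Their algorithms converge linearly, at a rate that depends polynomially on the dimension and the conditioning. Fujii et al. [11] gave polynomial-time algorithms for the closely related submodular Laplacian systems. Liu et al. [19] and Ameranis et al. [3] obtained fast approximations whose cost depends on localization parameters or a spectral gap. Recently, Yoshida [23] used the flow algorithm of Chen et al. [7] to obtain a randomized almost-linear-time, high-accuracy solver for undirected hyperedges with the all-or-nothing cut function. His method relies on the special form of that function. This leaves the central algorithmic question about QDSFM: which components admit a solver comparable to those for graph Laplacians [21]?

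We answer this question, up to the complexity of linear programming itself. First, we show that one copy of any cut function other than an edge or a directed hyperedge can express a three-term linear equation, and another copy can express an inequality. As a result, QDSFM with that function alone is as hard as linear programming. Second, we show that the hyperedge case is equivalent to minimum-cost flow. This gives a deterministic solver for directed hypergraphs, and shows that any high-accuracy solver for 3-uniform hypergraphs is also a minimum-cost flow algorithm. Third, we transfer these equivalences to the instances that arise in learning and PageRank, and give a reduction from linear systems that preserves conditioning. Finally, we show that non-modular components that are not cut functions lead to NP-hardness.

The closest hardness results concern particular problems. Kyng and Zhang [15] proved that several slight generalizations of Laplacian systems are as hard as all linear systems. Ding et al. [10], following Itai [14], proved that two-commodity flow is as hard as linear programming. Průša and Werner [20] did the same for the local polytope relaxation of MAP inference. We borrow from this line of work the rewriting of a linear program as a system of short equations. Our contribution is to realize such systems with an arbitrary component and to locate the exact boundary between the cases. All proofs are in the Supplement.

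## 2 Notation and Problem Formulation

A *component* of arity $k$ is a submodular function $F:2^{[k]}\to\mathbb Q_{\ge0}$ with $F(\emptyset)=0$ that depends on each of its $k$ elements. Writing $y(S)=\sum_{i\in S}y_i$, its base polytope and Lovász extension are
$$
B=\{y:\ y(S)\le F(S)\ \forall S,\ \ y([k])=F([k])\},\qquad f(x)=\max_{y\in B}\langle y,x\rangle .
$$
We use three standard facts [12]. The vertices of $B$ are the *greedy vectors*, which list the increments of $F$ along an ordering of $[k]$. Each edge of $B$ is parallel to some $e_i-e_j$. The polytope is a point exactly when $F$ is modular.

We call $F$ a *cut function* if $F([k])=0$. In that case $0\in B$ and
$$
f(x)=\int_{-\infty}^{\infty}F(\{i:x_i>\theta\})\,d\theta . \tag{1}
$$
Hence $f$ is nonnegative and invariant under adding a constant to all coordinates. It does not increase when the coordinates are clipped to an interval. Two kinds of cut functions are special.

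- A *two-way edge* has $k=2$ and $F(\{1\}),F(\{2\})>0$.
- A *directed hyperedge* has $f(x)=c\,(\max_{i\in H}x_i-\min_{j\in T}x_j)_+$, where $c>0$, $k\ge2$, and $H,T$ are nonempty sets with $H\cup T=[k]$. Equivalently, $F(S)=c$ if $S$ meets $H$ and does not contain $T$, and $F(S)=0$ otherwise. The undirected hyperedge is the case $H=T$.

For a fixed finite set $\Gamma$ of components, we study
$$
\text{QDSFM}(\Gamma):\qquad \min_{x\in\mathbb R^N}\ \Phi(x)=\|x-a\|_W^2+\sum_{r\in[R]}w_r\,[f_r(x_{S_r})]^2 . \tag{2}
$$
Here $W$ is a positive diagonal matrix, $\|x\|_W^2=x^TWx$, $w_r>0$, $F_r\in\Gamma$, and $S_r$ is a tuple of distinct vertices. The degree matrix $D$ is diagonal, with $D_{ii}=\sum_{r:i\in S_r}w_r\max_S F_r(S)^2$.

The *size* of an instance is $m=N+\sum_r|S_r|$. It has *precision* $L$ if its data are ratios of $L$-bit integers and the task is to find $x$ with $\Phi(x)\le\min\Phi+2^{-L}$. We put $\ell=L+\log m$. Hidden constants may depend on $\Gamma$. Every $x$ with $\Phi(x)\le\Phi(0)+1$ has norm $2^{O(\ell)}$, so data and answers may be rounded to fixed point with $O(\ell)$ bits. We do so without comment.

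We compare (2) with two problems whose data are $L$-bit integers.

- **Minimum-cost flow (MCF).** Given a network with $m$ nodes and arcs that has an optimal flow, find an optimal integral flow.
- **Linear programming (LP).** Given a feasible program $\min\{c^Tu:Au\le b,\ u\in[-1,1]^n\}$ with $m$ rows, columns and nonzeros in total, find $u\in[-1,1]^n$ that meets every constraint and the optimal value to within $2^{-L}$.

The second is the usual high-accuracy form of linear programming [10], with the radius scaled to one.

A problem *reduces* to another if it can be solved deterministically in time $m\ell^{O(1)}$ plus $\ell^{O(1)}$ calls to the other, each of size $m\ell^{O(1)}$ and precision $O(\ell)$. Two problems are *equivalent* if each reduces to the other. For any $\omega\ge1$, a running time of $m^{\omega+o(1)}\ell^{O(1)}$ then passes between them. The regime of polynomially bounded data and inverse-polynomial error, $L=O(\log m)$, is preserved.

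## 3 Main Result and Applications

**Theorem 3.1.** Let $\Gamma$ be a nonempty finite set of components, none of them modular. The first applicable case below determines the complexity of QDSFM$(\Gamma)$.

(a) If all members are two-way edges, it is solvable in randomized time $m\ell^{O(1)}$.

(b) If all members are two-way edges or directed hyperedges, it is equivalent to MCF.

(c) If all members are cut functions, it is equivalent to LP.

(d) Otherwise, it is NP-hard.

The theorem combines Theorems 4.1, 5.3, 5.4 and 6.1. The boundary between (b) and (c) can be read from the base polytope. Call a cut function *wide* if some vertex of $B$ has at least three nonzero coordinates.

**Lemma 3.2.** A cut function is wide if and only if it is neither a two-way edge nor a directed hyperedge.

Table 1 lists some consequences.

| Component | Complexity of QDSFM |
|---|---|
| Undirected graph edge | nearly linear |
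| Arc, $f=(x_1-x_2)_+$ | equivalent to MCF |
| Undirected or directed hyperedge, $k\ge3$ | equivalent to MCF |
| Any other symmetric cut function, $k\ge3$ | equivalent to LP |
| In particular, $\min\{\lvert S\rvert,k-\lvert S\rvert\}$ for $k\ge4$ | equivalent to LP |

*Table 1: The classification for common regularizers.*

The instances used in applications have very special $a$ and $W$.

***Semi-supervised learning.*** With one positive label at $s$ and one negative label at $t$, one solves (2) with $W=\beta I$ and $a=e_s-e_t$. We call this a *two-label instance*.

***PageRank.*** Personalized PageRank with seed $s$ and damping factor $\alpha$ is $Dx$, where $x$ solves (2) with $W=\beta D$, $a=D^{-1}e_s$ and $\beta=(1-\alpha)/\alpha$ [17]. We call this a *one-seed instance*.

In both cases $\beta$ is part of the input. Neither restriction makes the problem easier.

**Theorem 3.3.** For every nonempty finite set $\Gamma$ of cut functions, QDSFM$(\Gamma)$ reduces to its two-label instances and also to its one-seed instances. Each reduction makes one call of size $O(m)$.

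For example, take 4-uniform hypergraphs in which a 1–3 split costs 1 and a 2–2 split costs a fixed rational $\gamma\in[1,2]$. Personalized PageRank is equivalent to MCF when $\gamma=1$, and to LP for every $\gamma>1$.

The same boundary has a meaning for the learning model.

**Corollary 3.4.** Let $\Gamma$ consist of cut functions. The minimizer of (2) is a coordinatewise nondecreasing function of $a$ in every instance if and only if $\Gamma$ has no wide member.

Thus case (c) occurs exactly when raising one label can lower the score of another vertex.

## 4 Algorithms for the Convex Cases

When all components are cut functions, $\Phi$ is strongly convex. The upper bounds are as follows.

**Theorem 4.1.** Let $\Gamma$ be a finite set of cut functions.

(a) If all members are two-way edges, QDSFM$(\Gamma)$ is solvable in randomized time $m\ell^{O(1)}$.

(b) If no member is wide, QDSFM$(\Gamma)$ reduces to MCF. This remains true when directed hyperedges of unbounded arity are allowed.

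(c) In all cases, QDSFM$(\Gamma)$ reduces to LP.

These bounds assemble known techniques. Part (a) is preconditioned gradient descent. Part (b) combines Lawler's representation of a hyperedge [16], also used in [23], with iterative refinement [1]. Part (c) approximates a parabola by repeated folding, in the manner of Ben-Tal and Nemirovski [5].

Van den Brand et al. [6] solve MCF deterministically in time $m^{1+o(1)}\log U\log C$, where $U$ bounds the capacities and demands and $C$ bounds the costs. This gives the following extension of [23].

**Corollary 4.2.** QDSFM on directed hypergraphs of arbitrary rank is solvable deterministically in time $m^{1+o(1)}\ell^{O(1)}$.

## 5 Encoding Linear Programs and Flows

Any linear term can be absorbed into $\|x-a\|_W^2$ by changing $a$. For $y\in B$ and $\tau>0$, one hyperedge therefore provides the penalty
$$
\Pi(x)=f(x)^2-2\tau\langle y,x\rangle+\tau^2=(f(x)-\tau)^2+2\tau\,\bigl(f(x)-\langle y,x\rangle\bigr). \tag{3}
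$$
Both summands on the right are nonnegative. Hence $\Pi$ vanishes exactly when $x$ is in the normal cone of $B$ at $y$ and $\langle y,x\rangle=\tau$.

This identity explains the difference between $p=1$ and $p=2$. Without the square, one obtains only the cone condition, which compares pairs of coordinates. The square adds an equation whose coefficients are the entries of $y$. For a wide function, that equation can involve three variables, and a wall of the cone supplies an inequality.

**Lemma 5.1.** Let $F$ be wide. After relabeling $[k]$, there are vertices $y,y'$ of $B$ with $y_1y_2y_3\ne0$, rational points $q,q'$ with $q_1=q'_1$, and a rational $\tau>0$ with the following properties. Put $g_i=e_i/y_i$ and $d=g_1-g_2$.

(i) $\langle y,q\rangle=\tau$. Moreover, $f=\langle y,\cdot\rangle$ near $q$ and at every point $q+\sum_{i\le3}\xi_ig_i$ with $|\xi_i|\le1$.

(ii) $f(q'+\xi d)=\langle y,q'+\xi d\rangle=\tau$ for $\xi\in[-1,0]$.

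(iii) $\langle y',q'\rangle=\tau$ and $\langle y',d\rangle>0$.

A *three-term system* is a list of constraints of the forms $u+v+w=0$, $u\le0$ and $u=\gamma$, where $\gamma$ is a constant. Variables may repeat within a constraint. A *pin* is a term $(x_v-\pi)^2$ with $\pi$ constant.

**Lemma 5.2.** Let $F$ be wide. From a three-term system one can build, in linear time, a sum $P(x)$ of penalties (3) and pins. Each variable is read from one coordinate of $x$ by a fixed affine map, and the following hold.

(i) Every solution with values in $[-1,1]$ is read from some $x$ with $P(x)=0$ and $\|x\|_\infty=O(1)$.

(ii) If $P(x)\le\zeta^2\le1$, the values read from $x$ satisfy every constraint to within $O(\zeta)$.

**Theorem 5.3.** For every wide $F$, LP reduces to QDSFM$(\{F\})$ by one call of size $O(mL)$ in which all $w_r=1$.

For a directed hyperedge, the same penalty produces one arc of a flow problem together with its cost.

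**Theorem 5.4.** If $F$ is a directed hyperedge but not a two-way edge, MCF reduces to QDSFM$(\{F\})$ by one call of size $O(m)$.

These reductions produce ill-conditioned instances. Define the condition number as $\kappa=\max_iD_{ii}/W_{ii}$, which equals $1/\beta$ for PageRank. The iteration bound of [17] for PageRank grows linearly with $\kappa$. The next result limits how far this dependence can be improved.

**Theorem 5.5.** Let $F$ be wide. Let $A$ be an $n\times n$ matrix with at most $\nu$ nonzeros in each row and column. Suppose that the entries of $A$ and $b$ are multiples of $2^{-L}$ in $[-1,1]$, and that all singular values of $A$ are at least a given $\sigma\in[2^{-L},1]$. Then $Au=b$ can be solved to error $2^{-L}$ with nearly linear overhead and $O(L+\log n)$ calls to QDSFM$(\{F\})$. Each call has size $O(n\nu L)$, precision $O(L+\log n)$ and
$$
\kappa\le \mathrm{poly}(\nu,L)\,\sigma^{-2}.
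$$

For constant $\nu$ and $L=O(\log n)$, conjugate gradients on the normal equations uses $\tilde O(n/\sigma)$ operations. A QDSFM solver with running time $m^{1+o(1)}\kappa^{\theta}\ell^{O(1)}$ and $\theta<1/2$, for even one wide function, would improve this to $n^{1+o(1)}\sigma^{-2\theta}$ for all such systems.

## 6 Extension to Nonconvex Components

The formulation in [17] allows $F([k])>0$, although its applications use cut functions. In this case $f$ takes negative values, and the dual derived there corresponds to $(f)_+^2$ rather than $f^2$. For the objective (2) as written, a kink of $f$ at a negative value becomes a concave kink of $f^2$.

**Theorem 6.1.** If $F$ is not modular and $F([k])>0$, then QDSFM$(\{F\})$ is NP-hard, even with $W=I$ and $L=O(\log m)$.

This completes Theorem 3.1. The classification does not cover modular components, which are ordinary least-squares terms. It concerns high accuracy, and does not exclude fast algorithms whose cost is polynomial in the inverse error.

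---

# Supplement

Throughout, a *sufficiently small* parameter means $2^{-C\ell}$ for a large enough constant $C$, chosen after the parameters that precede it. We ignore additive constants when writing an objective in the form (2).

## A Proofs for the Geometry of Base Polytopes

### A.1 Proof of Lemma 3.2

Along any ordering, a two-way edge or a directed hyperedge changes value at most twice. Hence neither is wide.

Conversely, suppose that $F$ is not wide. If $k=2$, it is a two-way edge or an arc, so assume $k\ge3$. Put
$$
H=\{i:F(\{i\})>0\},\qquad T=\{j:F([k]\setminus\{j\})>0\}.
$$
By submodularity, each increment caused by $i$ lies between $-F([k]\setminus\{i\})$ and $F(\{i\})$. Since $F$ depends on every element, $H\cup T=[k]$. The same bounds show that $F(S)=0$ if $S\cap H=\emptyset$ or $T\subseteq S$.

Call $(i,j)$ *admissible* if $i\in H$, $j\in T$ and $i\ne j$. Every remaining set $S$ satisfies $i\in S$ and $j\notin S$ for some admissible pair. Choose an ordering that starts with $i$, ends with $j$ and has $S$ as a prefix. Its greedy vector is nonzero at $i$ and $j$, and hence zero elsewhere. Therefore
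$$
F(\{i\})=F(S)=F([k]\setminus\{j\}).
$$

It remains to show that this value is the same for all admissible pairs. It agrees for pairs with the same first entry or the same second entry. Two pairs $(i,j)$ and $(i',j')$ are linked through $(i,j')$ or $(i',j)$, unless $(i',j')=(j,i)$. In that case take a third element $l$. If $l\in H$, link them through $(l,j)$ and $(l,i)$. If $l\in T$, use $(i,l)$ and $(j,l)$. So $F$ is a directed hyperedge. ∎

For functions assumed to be $\{0,1\}$-valued, this form is known from the theory of MAX CSP [8].

### A.2 Proof of Lemma 5.1

Take a vertex $y$ with $y_1y_2y_3\ne0$, and a rational point $q$ in the interior of its normal cone. Near $q$, the nonzero linear form $\langle y,\cdot\rangle$ equals $f\ge0$. Hence $\tau=\langle y,q\rangle>0$.

Suppose that every $z\in B$ satisfied $z_1/y_1=z_2/y_2=z_3/y_3$. Moving along an edge of $B$ changes only two coordinates, so it could change none of these three. The graph of $B$ is connected, so $z_1=y_1\ne0$ throughout $B$. This contradicts $0\in B$. After permuting $1,2,3$, we may therefore assume that $\langle z,d\rangle>0$ for some $z\in B$.

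Since $\langle y,d\rangle=0$, the convex piecewise linear function $s\mapsto f(q+sd)$ is at least $\tau$ and equals $\tau$ near zero. It tends to infinity as $s\to\infty$. So it equals $\tau$ on a maximal interval $[0,s^*]$, with $s^*>0$ rational. A vertex $y'$ that attains the maximum just to the right of $s^*$ satisfies
$$
\langle y',q+s^*d\rangle=\tau,\qquad \langle y',d\rangle>0 .
$$
Multiplying $q$ by a large integer scales $\tau$ and $s^*$ by the same factor, and ensures both (i) and $s^*\ge1$. Put $q'=q+s^*d-(s^*/y_1)\mathbf 1$. Then $q'_1=q_1$. Since every point of $B$ is orthogonal to $\mathbf 1$, (ii) and (iii) follow. ∎

## B Proofs for the Algorithms

### B.1 Proof of Theorem 4.1(a)

Let $c_r\le c'_r$ be the two positive values of $F_r$, and let $\chi=\max_r(c'_r/c_r)^2=O(1)$. Let $M$ be $W$ plus the graph Laplacian with weights $w_rc_r^2$. The function $\Phi$ is continuously differentiable. With $g=\nabla\Phi(x)$,
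$$
\|h\|_M^2\le\Phi(x+h)-\Phi(x)-\langle g,h\rangle\le\chi\|h\|_M^2 .
$$
The first inequality gives $\Phi(x)-\min\Phi\le\frac14\|g\|_{M^{-1}}^2$.

Since $M$ is symmetric and diagonally dominant, the solver of [21] finds $z$ with $\|z-M^{-1}g\|_M\le\frac12\|g\|_{M^{-1}}$ in randomized nearly linear time. Squaring gives $\|z\|_M^2-2\langle g,z\rangle\le-\frac34\|g\|_{M^{-1}}^2$. The step $h=-z/(2\chi)$ therefore multiplies the optimality gap by at most $1-3/(4\chi)$. Starting from zero, $O(\ell)$ steps suffice. ∎

### B.2 Proof of Theorem 4.1(b)

The squared extension of a two-way edge is the sum of those of two opposite arcs. By Lemma 3.2, we may thus assume that all terms are directed hyperedges. For each one,
$$
\Bigl(\max_{H}x-\min_{T}x\Bigr)_+^2=\min\{(u-v)^2:\ x_i\le u\ (i\in H),\ \ v\le x_j\ (j\in T)\}. \tag{4}
$$
Introduce these variables and a ground variable $z_0$, and write $x_i-z_0-a_i$ in place of $x_i-a_i$. The problem becomes the minimization of
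$$
Q(z)=\sum_j\omega_j(\Delta_jz-\alpha_j)^2
$$
under $O(m)$ order constraints, where each $\Delta_jz$ is a difference of two variables.

Scale the $\omega_j$ to positive integers and put $\Omega=\sum_j\omega_j$. Then multiply $a$ by a large power of two $G=2^{O(\ell)}$. This makes the $\alpha_j$ integers, scales minimizers by $G$ and scales gaps by $G^2$. It now suffices to reach gap $\Omega$.

Choose $J=O(\ell)$ with $2^J\ge2\sqrt{Q(0)}$. Let $\psi$ interpolate $t^2$ linearly between the points $0,\pm1,\pm2,\pm4,\dots,\pm2^J$. On $[-2^J,2^J]$,
$$
t^2\le\psi(t)\le\tfrac98t^2+\tfrac14 . \tag{5}
$$
Start at $z=0$, and repeatedly replace $z$ by $z+h$, where $h$ solves
$$
\min\Bigl\{\langle\nabla Q(z),h\rangle+\sum_j\omega_j\psi(\Delta_jh):\ z+h\text{ feasible},\ |\Delta_jh|\le2^J\Bigr\}. \tag{6}
$$

The function $\psi$ is a sum of $O(J)$ hinges $(\pm t-\gamma)_+$ with integer $\gamma$ and positive integer coefficients. So (6) is the dual of an integer minimum-cost flow problem with $O(mJ)$ arcs. Each hinge gives a capacitated arc, and each constraint gives an uncapacitated arc. Integral optimal potentials $h$ are obtained from shortest-path distances in the residual network [2]. A second flow call finds these distances by sending one unit from a new root to every node.

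By (5), $Q$ never increases. Let $z^*$ be a minimizer of $Q$ and let $\epsilon=Q(z)-Q(z^*)$. The choice of $J$ makes $h=\frac89(z^*-z)$ feasible in (6). By (5), its value is at most
$$
\tfrac89\Bigl[\langle\nabla Q(z),z^*-z\rangle+\sum_j\omega_j(\Delta_j(z^*-z))^2\Bigr]+\tfrac\Omega4=-\tfrac89\epsilon+\tfrac\Omega4 .
$$
The next gap is thus at most $\epsilon/9+\Omega/4$. After $O(\ell)$ rounds it is at most $\Omega$. Nothing in this argument depends on the arity. ∎

### B.3 Proof of Theorem 4.1(c)

Scale $a$ down by $2^{O(\ell)}$ so that the minimizer $x^*$ has all of $x_i^*$, $x_i^*-a_i$ and $f_r(x^*_{S_r})$ in $[-1,1]$. Replace each $f_r$ by a variable constrained to be at least $\langle y,x_{S_r}\rangle$ for each of the $O(1)$ vertices $y$ of its base polytope. The objective is now a weighted sum of squares of affine functions.

For each such function $t_0$, add variables $t_1,\dots,t_J$ with
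$$
|t_{j-1}|\le t_j+2^{-j}\quad(1\le j\le J),\qquad |t_J|\le2^{-J}.
$$
Replace $t_0^2$ by the affine function
$$
\Psi=\sum_{j=1}^J\bigl[(t_j+2^{-j})^2-t_j^2\bigr].
$$
If $|t_0|\le1$, the choice $t_j=|t_{j-1}|-2^{-j}$ has $|t_j|\le2^{-j}$ and gives $\Psi=t_0^2-t_J^2$. So the optimum of the linear program is at most $\min\Phi$.

Conversely, suppose that a point of the unit box satisfies the constraints to within $\zeta$. Telescoping gives $\Psi\ge t_0^2-4^{-J}-O(J\zeta)$. When $t_0$ stands for $f_r$, we also have $0\le f_r\le t_0+\zeta$, and so $f_r^2\le t_0^2+O(\zeta)$. Hence $\Phi(x)$ exceeds the linear objective by at most $2^{O(\ell)}(4^{-J}+J\zeta)$. Take $\zeta$ and $2^{-J}$ sufficiently small and clear denominators. ∎

## C Proofs for the Hardness Results

### C.1 Proof of Lemma 5.2

Use the data of Lemma 5.1. Every hyperedge carries the penalty (3) with this $y$ and $\tau$. A vertex $v$ of *type* $i\in\{1,2,3\}$ has the *value* $\xi_v=y_i(x_v-q_i)$. By (3), a hyperedge with $\Pi\le\zeta^2$ satisfies
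$$
|f(x)-\tau|\le\zeta,\qquad \langle y,x\rangle=\tau+O(\zeta). \tag{7}
$$

*Sum gadget.* Place vertices of types $1,2,3$, with values $\xi_1,\xi_2,\xi_3$, in the first three positions. Fill the other positions with new vertices pinned at $q_4,\dots,q_k$. If the three values lie in $[-1,1]$ and sum to zero, Lemma 5.1(i) shows that all terms can vanish. If all terms are at most $\zeta^2$, then (7) gives $\xi_1+\xi_2+\xi_3=O(\zeta)$.

*Sign gadget.* Place a vertex of type 1, with value $\xi$, in the first position and a new free vertex in the second. Fill the others with new vertices pinned at $q'_3,\dots,q'_k$. If $\xi\in[-1,0]$, all terms vanish at $q'+\xi d$ by Lemma 5.1(ii). This point has the required first coordinate because $q'_1=q_1$.

Suppose instead that all terms are at most $\zeta^2$. The pins give $x=q'+\xi g_1+\xi'g_2+O(\zeta)$ for some $\xi'$, and (7) gives $\xi'=-\xi+O(\zeta)$. Therefore
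$$
\tau+\zeta\ \ge\ f(x)\ \ge\ \langle y',x\rangle=\tau+\xi\langle y',d\rangle+O(\zeta).
$$
By Lemma 5.1(iii), $\xi\le O(\zeta)$.

*Assembly.* For each variable $u$, create vertices $u^1,u^2,u^3,\bar u^2,\bar u^3$, where the superscript is the type. Put sum gadgets on
$$
(u^1,0,\bar u^3),\quad(0,u^2,\bar u^3),\quad(u^1,\bar u^2,0),\quad(0,\bar u^2,u^3).
$$
Here each $0$ is a new vertex of the appropriate type, pinned at value zero. These gadgets equate the values of $u^1,u^2,u^3$, and we read $u$ from $u^1$.

Encode $u+v+w=0$ by a sum gadget on $(u^1,v^2,w^3)$. These vertices are distinct even if the variables repeat. Encode $u\le0$ by a sign gadget on $u^1$, and $u=\gamma$ by a pin on $u^1$. Each constraint involves $O(1)$ gadgets, so both claims follow. ∎

### C.2 Proof of Theorem 5.3

We first rewrite the linear program as in [10, 14]. Three-term equations and the constant zero express negation and addition. Start from variables representing $\theta u_j$, where $\theta$ is a sufficiently small scale. Form their multiples by $2,4,\dots,2^L$ by doubling. Adding these according to the binary digits of the coefficients, and using constants, compute
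$$
\theta(Au-b)_i,\qquad\theta(\pm u_j-1),\qquad o=\theta\,c^Tu .
$$
Constrain the first two families to be nonpositive. This takes $O(mL)$ constraints.

Every feasible $u$ gives a solution with all values in $[-1,1]$. Conversely, suppose that all constraints hold to within $O(\zeta)$. A doubling chain amplifies errors by $O(2^L)$, and each computed sum has $O(mL)$ terms. So each computed quantity, divided by $\theta$, is correct to within $2^{O(\ell)}\zeta$.

Let $P$ be given by Lemma 5.2, on $N$ vertices, and let $\xi_o$ be the value read for $o$. Consider
$$
P(x)+\zeta^2(\xi_o+1)^2+\frac{\zeta^4}{N}\|x\|^2 . \tag{8}
$$
This is a sum of unit-weight terms $f^2$, a positive definite diagonal quadratic form and an affine function. It therefore has the form (2).

Let OPT be the optimum of the linear program. By Lemma 5.2(i), a $\zeta^4$-optimal point of (8) has value at most $\zeta^2(\theta\,\mathrm{OPT}+1)^2+O(\zeta^4)$. All three summands of (8) are nonnegative, and $0\le\theta\,\mathrm{OPT}+1\le2$. Hence
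$$
P(x)=O(\zeta^2),\qquad \xi_o\le\theta\,\mathrm{OPT}+O(\zeta).
$$
Read off $u$ and clip it to the box. By Lemma 5.2(ii), it meets the constraints and the optimal value to within $2^{O(\ell)}\zeta$. Take $\zeta$ sufficiently small. ∎

### C.3 Proof of Theorem 5.4

By scaling weights, assume that $F$ takes the values 0 and 1.

*The arc gadget.* Fix vertices $u,v$ and a cost $c\ge0$, and put $t=x_u-x_v$. We construct an energy $G$, using new vertices, such that
$$
G\ge(t-c)_+^2,\quad\text{with equality attainable whenever }t\ge0 . \tag{9}
$$
Let $h$ be a new vertex and put $s=x_h-x_v$.

If $k=2$, then $F$ is an arc. Take $G=2[(t-s)_+^2+s_+^2-2cs+c^2]$. Since $s_+^2-2cs+c^2\ge(s-c)_+^2$, convexity gives $G\ge(t-c)_+^2$. Equality holds at $s=c+(t-c)_+/2$.

If $k\ge3$, take distinct positions $i\in H$, $j\in T$ and a third position $l$. Negating all variables exchanges $H$ and $T$, so we may assume that $l\in H$. Place $u,v,h$ at $i,j,l$ and new vertices elsewhere. Take $G=f^2-2cs+c^2$. Since $f\ge s$ and $f\ge t$,
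$$
G\ge(f-c)^2\ge(t-c)_+^2 .
$$
If $t\ge0$, equality holds when $s=\max\{t,c\}$ and the other new vertices equal $x_v$.

*The instance.* A standard linear-size transformation [2, Section 2.4] makes the flow problem uncapacitated and bipartite, with all arcs going from supply nodes to demand nodes. Write it as
$$
\min\{c^T\varphi:\ \operatorname{div}\varphi=b,\ \varphi\ge0\}.
$$
All feasible flows have norm $2^{O(\ell)}$. Let $\hat\varphi$ be the feasible flow minimizing $c^T\varphi+\frac\lambda2\|\varphi\|^2$. For sufficiently small $\lambda$, it satisfies $c^T\hat\varphi\le\mathrm{OPT}+\frac12$.

The flow $\hat\varphi$ is optimal for the linear costs $c+\lambda\hat\varphi$. Shortest-path potentials in its residual network therefore give $\hat x$ with
$$
(\hat x_u-\hat x_v-c_{uv})_+=\lambda\hat\varphi_{uv},\qquad\|\hat x\|_\infty\le Z,
$$
where $Z=2^{O(\ell)}$ is known in advance and $Z\ge\|c\|_\infty$. Add $2Z$ to every cost and to $\hat x$ at every supply node. This changes the cost of all feasible flows equally. Afterwards $c_{uv}\ge0$ and $\hat x_u\ge\hat x_v$ on every arc.

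Define $\varphi_{uv}(x)=(x_u-x_v-c_{uv})_+/\lambda$ and
$$
\Psi(x)=\sum_{uv}(x_u-x_v-c_{uv})_+^2-2\lambda\langle b,x\rangle .
$$
Then $\nabla\Psi(\hat x)=2\lambda(\operatorname{div}\hat\varphi-b)=0$. Summing the elementary inequality $t_+^2-\hat t_+^2-2\hat t_+(t-\hat t)\ge(t_+-\hat t_+)^2$ over the arcs gives
$$
\Psi(x)-\Psi(\hat x)\ge\lambda^2\|\varphi(x)-\hat\varphi\|^2 . \tag{10}
$$
Solve the QDSFM instance $\sum_{uv}G_{uv}-2\lambda\langle b,x\rangle+\beta\|x\|^2$ to error $\beta$. The point $\hat x$ extends to a point of norm $2^{O(\ell)}$ that attains equality in (9) on every arc. So the answer satisfies $\Psi(x)\le\Psi(\hat x)+2^{O(\ell)}\beta$. By (10), a sufficiently small $\beta$ yields a nonnegative dyadic approximation of $\hat\varphi$ with any prescribed error $2^{-O(\ell)}$.

*Rounding.* Add a root with arcs to and from every node, whose integer costs $2^{O(\ell)}$ are too large for any optimal flow to use them. Route the small imbalances through the root. The result is a feasible dyadic flow of cost less than $\mathrm{OPT}+1$.

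Now remove one bit at a time, as in [9]. Suppose that all flow values are multiples of $2^{-j}$, with $j\ge1$. The arcs carrying odd multiples have even degree at every node, so they split into undirected cycles. Push $2^{-j}$ around each cycle in the cheaper direction. This preserves feasibility and leaves only multiples of $2^{-j+1}$. After $O(\ell)$ passes, the flow is integral and costs less than $\mathrm{OPT}+1$. It is therefore optimal. ∎

### C.4 Proof of Theorem 5.5

We use halving in place of doubling, so that errors are not amplified. For each column $j$, introduce $v_{j,i}$ and $v'_{j,i}$ for $0\le i\le L$, with
$$
v_{j,i}+v'_{j,i}+0=0,\qquad v_{j,i}+v_{j,i}+v'_{j,i-1}=0\quad(i\ge1).
$$
Each entry of $Av_{\cdot,0}$ is a sum of at most $\nu(L+1)$ of these variables. Compute it by partial sums starting from zero, and set the last sum equal to the corresponding entry of $\theta b$. Use a new variable for each occurrence of zero.

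Apply the construction of Lemma 5.2. It has no sign gadgets, and all degrees are $O(\nu)$. Let $\hat x$ encode the unique solution, and let $x^0$ place every hyperedge at $q$. Then $\|\hat x-x^0\|\le2^{O(\ell)}\theta$. On a ball of constant radius around $x^0$, each penalty equals $(\langle y,x_{S_r}\rangle-\tau)^2$. So on that ball,
$$
P(x)=\|M(x-\hat x)\|^2,
$$
where $M$ has one row for each hyperedge and each pin.

We bound the smallest singular value of $M$. Given a vector $z$, let $u_j$ be $y_1$ times its coordinate at the vertex $v_{j,0}^1$. Solve the equations in the order in which the variables were defined, treating the entries of $Mz$ as residuals. This gives
$$
z=M_1u+M_2(Mz),\qquad Au=M_3(Mz),
$$
where the second identity comes from the pinned final sums.

Each halving chain feeds at most $\nu$ rows, and each row uses at most $\nu$ chains. Errors are halved along chains and added along rows. So each $M_i$ has $\mathrm{poly}(\nu,L)$ nonzeros per row and column, all of magnitude at most $\mathrm{poly}(\nu,L)$. Its operator norm is therefore at most $\mathrm{poly}(\nu,L)$. Since $\|u\|\le\|Au\|/\sigma$, we obtain $M^TM\succeq\beta I$ for some $\beta=\sigma^2/\mathrm{poly}(\nu,L)$.

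Now iterate
$$
x^{j+1}=\arg\min_x\ P(x)+\beta\|x-x^j\|^2 .
$$
Each step is a QDSFM instance with $\kappa=O(\nu/\beta)$. With $P$ replaced by its quadratic expression, the minimizer is $\hat x+\beta(M^TM+\beta I)^{-1}(x^j-\hat x)$, which at least halves the distance to $\hat x$. For sufficiently small $\theta$, this point lies inside the ball. By convexity, it is also the true minimizer.

Strong convexity shows that solving each call to sufficiently small error perturbs the iterates negligibly. After $O(\ell)$ calls, read $v_{\cdot,0}$ and divide by $\theta$. ∎

### C.5 Proof of Theorem 6.1

Since $F$ is not modular, $B$ has an edge. After relabeling, its endpoints are $\bar y\pm\gamma(e_1-e_2)$ with $\gamma>0$. Choose a rational $q$ whose set of maximizers in $B$ is exactly this edge. Then $q_1=q_2$. Since $F([k])>0$, we can add a multiple of $\mathbf 1$ to $q$ so that $f(q)=-1$. For $z$ in a fixed ball around zero,
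$$
f(q+z)=-1+\langle\bar y,z\rangle+\gamma|z_1-z_2| . \tag{11}
$$

Take a graph with positive integer weights $w_{uv}$ of total $\Omega$. For each edge $uv$, create a hyperedge $S_{uv}$ with $u,v$ in the first two positions and new vertices elsewhere. Let $z$ be the displacement of $x$ from the point that places every hyperedge at $q$. The objective
$$
\Theta(z)=\|z\|^2+\epsilon\sum_{uv}w_{uv}\bigl[f(q+z_{S_{uv}})^2-1+2\langle\bar y,z_{S_{uv}}\rangle\bigr]
$$
has the form (2) with $W=I$.

We have $\Theta(0)=0$, and $\Theta(z)\le0$ implies $\|z\|^2\le O(\epsilon\Omega)(1+\|z\|)$. So when $\epsilon\Omega$ is small, all minimizers lie in the ball where (11) holds. In that ball,
$$
\Theta(z)=(1+O(\epsilon\Omega))\|z\|^2-2\epsilon\gamma\sum_{uv}w_{uv}|z_u-z_v| .
$$
Hence $\min\Theta=-(1+O(\epsilon\Omega))(\epsilon\gamma\mu)^2$, where
$$
\mu=\max_{\|z\|=1}\sum_{uv}w_{uv}|z_u-z_v|=\max_{\sigma_{uv}=\pm1}\Bigl\|\sum_{uv}\sigma_{uv}w_{uv}(e_u-e_v)\Bigr\| .
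$$
The number $\mu^2$ is an integer at most $2\Omega^2$. If $\epsilon$ is a small constant times $\Omega^{-3}$, a solution of precision $O(\log\Omega)$ determines it exactly.

Finally, take an unweighted MAX-CUT instance with $n$ vertices, $h\ge1$ edges and maximum cut $C$. Attach to each vertex a pendant edge of weight $K=2h^2$. For an orientation of the original edges, let $\delta_u$ be the outdegree of $u$ minus its indegree. Optimizing the signs of the pendant edges gives
$$
\mu^2=2nK^2+\max_{\text{orientations}}\Bigl[2K\sum_u|\delta_u|+\sum_u\delta_u^2\Bigr].
$$
The maximum of $\sum_u|\delta_u|$ equals $\max_{\eta\in\{\pm1\}^n}\sum_{uv}|\eta_u-\eta_v|=2C$. Also $0\le\sum_u\delta_u^2\le4h^2=2K$. Thus $C=\lfloor(\mu^2-2nK^2)/(4K)\rfloor$. ∎

## D Proofs for the Applications

### D.1 Proof of Theorem 3.3

*Links.* Fix $F\in\Gamma$. By submodularity, the sets on which $F$ vanishes are closed under union and intersection. Suppose that for all $i\ne j$ one of them contained $i$ but not $j$. Then all singletons, and hence all sets, would have value zero. So for some $i\ne j$,
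$$
c=\min\{F(S):i\in S,\ j\notin S\}>0 .
$$
A *link* of weight $\omega$ from $u$ to $v$ is a term $(\omega/c^2)f^2$, with $u,v$ in positions $i,j$ and new vertices elsewhere. By (1), its value is at least $\omega(x_u-x_v)_+^2$. If $x_u\ge x_v$, equality is attained by assigning $x_u$ to a minimizing set $S$ and $x_v$ to its complement.

*Two terminals.* Translate and scale the given instance so that $a\in(0,1)^N$. By clipping, its minimizer lies in $[0,1]^N$. Add vertices $s,t$ and a link of weight 1 from $s$ to $t$. For each original vertex $i$, add a link of weight $W_{ii}a_i$ from $s$ to $i$ and one of weight $W_{ii}(1-a_i)$ from $i$ to $t$.

Let $E$ be the total energy of the links and the original hyperedges. Put
$$
\Delta=x_s-x_t,\qquad J(x)=E(x)-2\Delta,\qquad C=1+\min\Phi+\sum_iW_{ii}a_i(1-a_i).
$$
If $\Delta\le0$, then $J\ge0$. If $\Delta>0$, let $\bar x_i$ be $(x_i-x_t)/\Delta$ clipped to $[0,1]$. The identity $a(1-z)^2+(1-a)z^2=(z-a)^2+a(1-a)$ gives $E(x)\ge\Delta^2(C+\Phi(\bar x)-\min\Phi)$. Therefore
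$$
J(x)+\frac1C\ \ge\ C\Bigl(\Delta-\frac1C\Bigr)^2+\Delta^2\bigl(\Phi(\bar x)-\min\Phi\bigr). \tag{12}
$$
The value $J=-1/C$ is attained with $\Delta=1/C\le1$ and all coordinates between $x_t$ and $x_s$. By (12), any $x$ that minimizes $J$ to within $\zeta\le1/(4C)$ has $\Delta\ge1/(2C)$ and $\Phi(\bar x)-\min\Phi\le4C^2\zeta$. Since $C=2^{O(\ell)}$, it suffices to minimize $J$ to sufficiently small error.

*Two labels.* Take energy $E$, $W=\beta I$ and $a=e_s-e_t$. Substituting $\beta x$ for $x$ and dividing by $\beta^2$ turns the objective into $J(x)+\beta\|x\|^2$. A $\beta$-optimal point of this function minimizes $J$ to within $O(\beta m)$.

*One seed.* Add one more copy of $F$, on a tuple $S_0$ consisting of $t$ and new vertices. Give it weight $w=1/(\beta\max_SF(S)^2)$. Let $D'$ be the degree matrix without this copy. After the same substitution, the one-seed objective is
$$
J(x)+\bigl[\|x_{S_0}\|^2+w f(x_{S_0})^2-2x_t\bigr]+\beta\,x^TD'x .
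$$
The minimizer of the bracket has norm at most 2. The function $J$ is translation invariant and shares only $x_t$ with the bracket. So both are minimized simultaneously at a point with $\|x\|_\infty\le3$. A $\beta$-optimal point therefore minimizes $J$ to within $\beta(1+9\operatorname{tr}D')$.

The trace of $D'$ is $2^{O(\ell)}$ and does not depend on $\beta$. In both cases a sufficiently small $\beta$ completes the reduction. ∎

### D.2 Proof of Corollary 3.4

Suppose that $\Gamma$ has no wide member. We use the lattice argument of Topkis [22]. Lift the problem by (4), and let $z,z'$ be minimizers for $a\le a'$. The feasible set is closed under the coordinatewise minimum $\wedge$ and maximum $\vee$. Apply
$$
(u\wedge u'-v\wedge v')^2+(u\vee u'-v\vee v')^2\le(u-v)^2+(u'-v')^2
$$
to every term, including the terms $(x_i-a_i)^2$. The values of $z\wedge z'$ for $a$ and of $z\vee z'$ for $a'$ then sum to at most the two optimal values. Hence $z\wedge z'$ is optimal for $a$. The $x$-part of a minimizer is unique, so $x\le x'$.

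Now let $F\in\Gamma$ be wide, with $y,q,\tau$ as in Lemma 5.1. Take one hyperedge of weight 1 and $W=I$. For $a$ near $q+\tau y$, the minimizer is $(I+yy^T)^{-1}a$, since this point lies near $q$, where $f=\langle y,\cdot\rangle$. Two of $y_1,y_2,y_3$, say $y_i$ and $y_j$, have the same sign. Then
$$
\frac{\partial x_i}{\partial a_j}=-\frac{y_iy_j}{1+\|y\|^2}<0 .\qquad ∎
$$
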